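\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\calL{\mathcal{L}}
\def\hE{\hat{\mathcal{E}}}
\def\hG{\hat{\mathcal{G}}}
\def\E{\mathbb{E}}
\def\cl{\mathrm{cl}}
\def\tO{\widetilde{O}}
\def\Grow{\mathrm{Grow}}

\title{\textbf{The First Element Is the Hardest: The Complexity of Safe Screening for Submodular Function Minimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening accelerates Submodular Function Minimization (SFM) by deciding early whether some elements belong to the minimizer. We study how much this can help and how much it must cost, for arbitrary integer-valued submodular functions on $p$ elements with values bounded by $M$. Our main result is that a little screening helps exponentially. Once a random $1\%$ of the minimizer is known, the whole minimizer can be found in $\mathrm{polylog}(pM)$ rounds of parallel evaluations, whereas $\widetilde\Omega(p^{1/3})$ rounds are necessary without that knowledge. The same method gives a screening rule that needs no side information, uses $p\cdot\mathrm{polylog}(pM)$ evaluations, and is safe with high probability. It finds every active element that stays active when a random $1\%$ of the ground set is deleted, and every inactive element that stays inactive when a random $1\%$ is forced in. No margin or sparsity is assumed. Finally, we show that deciding even one element of every instance, with the element chosen by the rule, takes as many evaluations and rounds as SFM itself, up to logarithmic factors.
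\end{abstract}

\section{Introduction}

Submodular functions model diminishing returns, and minimizing them is a basic step in clustering and image segmentation \cite{bach}. Given an evaluation oracle for a submodular function $F$ on a set $V$ of $p$ elements, the problem is
\begin{align}
\min_{A\subseteq V}F(A). \tag{SFM}
\end{align}
Suppose that $F$ is integer-valued and $|F|\le M$. Cutting plane methods solve SFM with $O(p^2\log p)$ evaluations \cite{EN}, or in $O(p\log(pM))$ rounds of parallel evaluations \cite{LSW}. For small $M$, $\tO(p^{1/3}M^{2/3})$ rounds suffice \cite{CGJS}. A polynomial number of rounds is unavoidable \cite{CCK}. Nearly linear numbers of evaluations are known when $M$ is small \cite{CLSW,ALS} or the minimizer is sparse \cite{GJS}.

Screening was introduced in sparse learning \cite{EVR} and brought to SFM by Zhang, Hong, Ma, Liu and Zhang \cite{Z}. Their method uses the duality gap of a proximal problem to identify \emph{active} elements, which lie in the minimizer, and \emph{inactive} elements, which do not. They report large speedups, and on some datasets a long first stage in which few elements are identified. Their analysis proves safety and leaves two questions of complexity open. Can screening make the remaining problem easier, beyond making it smaller? Can screening be provably cheaper than solving?

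We answer both questions.

\textbf{Screening a random fraction makes the rest easy} (Theorem \ref{thm:amp}). Suppose that each active element has been identified independently with probability $\gamma$. Then the exact minimizer can be found in $\tO(\gamma^{-3})$ rounds. For constant $\gamma$ this is an exponential improvement over every algorithm without such information, although the ground set has shrunk by at most a constant factor.

\textbf{Elements that survive random fixing can be screened at nearly linear cost} (Theorem \ref{thm:rule}). Let $R$ contain each element of $V$ independently with probability $\gamma$. With $\tO(p\gamma^{-4})$ evaluations we find every element that is active when $R$ is deleted, and every element that is inactive when $R$ is forced in. The cost depends on $M$ only through logarithms.

\textbf{In the worst case, one element costs as much as all of them} (Theorem \ref{thm:first}). A rule that decides one element of every instance yields a minimization algorithm with nearly the same numbers of evaluations and rounds. In particular, it needs $\widetilde\Omega(p^{1/3})$ rounds.

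The closest earlier work is that of Graur, Jiang and Sidford \cite{GJS}. Under the promise that a minimizer has at most $k$ elements, they give one algorithm with $\tO(k^7)$ rounds and $\tO(p^2k^7)$ evaluations, and another with $\tO(p\,\mathrm{poly}(k))$ evaluations. That promise is the case of Theorem \ref{thm:amp} in which $\gamma$ is of order $1/k$ and the sample is empty. Our theorems allow minimizers of any size. From \cite{GJS}, which builds on \cite{IFF,DVZ}, we take the plan of learning implications between elements in order to reduce marginal values, and of forcing each element in to find them. The proof of progress in \cite{GJS} rests on sparsity. Ours rests on a sampling inequality, in the spirit of the pinning lemma of statistical inference \cite{Mon}.

Three other ideas have precedents. Our estimation procedure is related to iterated peeling \cite{Boob,CQT} and to width-independent packing algorithms \cite{LN}. Intersecting a few minimizers to localize many others is the idea behind isolating cuts \cite{LP,MN}. The minimax step in Theorem \ref{thm:first} parallels Ko's argument on selective sets \cite{Ko}. All proofs are in the appendix.

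\textbf{Notations:} Throughout, $p\ge2$, $M\ge1$, and $F:2^V\to\mathbb Z$ is submodular with $|F|\le M$. For a set function $H$ and $j\notin S$, let $H(j\mid S)=H(S\cup\{j\})-H(S)$. For a vector $a$, let $a(S)=\sum_{j\in S}a_j$. A \emph{$\gamma$-sample} of a set contains each of its elements independently with probability $\gamma$. A \emph{round} is a batch of evaluations chosen before any of their answers is seen. We take $\gamma,\delta\in(0,1/2]$, and $\tO$ hides fixed powers of $\log(pM/(\gamma\delta))$.

\section{Basics and Motivations}

This section fixes the objects to be screened, recalls the lower bound that we compare against, and introduces the quantity that our method reduces.

The minimizers of a submodular function are closed under union and intersection. Let $A^*$ be the smallest minimizer of $F$. We call its elements active and all others inactive. This agrees with \cite{Z} when the minimizer is unique. For $R\subseteq V$, let $A_R^+$ be the smallest minimizer among the supersets of $R$, and $A_R^-$ the smallest minimizer among the subsets of $V\setminus R$. Submodularity gives
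\[
A_R^-\subseteq A^*\subseteq A_R^+ .
\]
Each restricted problem therefore yields a safe rule, but it is an SFM problem of almost the original size.

\begin{theorem}\label{thm:cck}\textup{[Chakrabarty, Chen and Khanna \cite{CCK}]}
For some $M$ polynomial in $p$, every randomized algorithm that makes polynomially many evaluations and solves SFM with probability at least $2/3$ needs $p^{1/3}/\mathrm{polylog}(p)$ rounds in the worst case.
\end{theorem}

Our method records which elements are fixed and which elements imply which others. Both are stored in a ring family.

\begin{definition}\textup{[Ring Families and Widths]}
A ring family $\calL\subseteq2^V$ contains $V$ and is closed under union and intersection. Let $\cl(Y)$ be its smallest member containing $Y$. Its \emph{base} is $X=\cl(\emptyset)$. Two elements of $V\setminus X$ are in the same \emph{block} if they lie in the same members of $\calL$. The \emph{width} of a block $I$ is
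\[
d_I=\max\Big\{\frac1{8p},\ F(\cl(I))-F(\cl(I)\setminus I)\Big\}.
\]
Let $d(S)$ be the total width of the blocks contained in $S$, and let $F_\theta=F+\theta d$ for $\theta\ge0$.
\end{definition}

A ring family is represented by its base and a partial order on its blocks. In particular $\cl(I)\setminus I\in\calL$ for each block $I$. All widths are at most $2M$, and they are computed in one round.

For $Y\subseteq W\in\calL$, let $K_\theta(Y,W)$ be the smallest minimizer of $F_\theta$ over $\{S\in\calL:Y\subseteq S\subseteq W\}$. Write $K_\theta(Y)=K_\theta(Y,V)$. A set $Z\in\calL$ is \emph{$\theta$-supported by $Y$} if $Z=K_\theta(Y,Z)$. The next facts are standard; see \cite{Top} for the monotonicity.

\begin{lemma}\label{lem:basic}
\textup{(i):} Let $Z$ be $\theta$-supported by $Y$, let $Y\subseteq S\in\calL$, and let $0\le\theta'\le\theta$. Then $F_{\theta'}(S\cup Z)\le F_{\theta'}(S)$, with strict inequality unless $Z\subseteq S$.

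\textup{(ii):} $K_\theta(Y,W)$ can only grow when $Y$ or $W$ grows or $\theta$ decreases.

\textup{(iii):} $F-d$ is nonincreasing on $\calL$.
\end{lemma}

We will sometimes force inactive elements in, so $A^*$ need not belong to $\calL$. The following property takes the place of that membership.

\begin{definition}\textup{[Faithful Families]}
Let $d^Y(S)$ be the total width of the blocks that are contained in $S$ and disjoint from $Y$. The family $\calL$ is \emph{$\alpha$-faithful} if
\[
F(\cl(Y))+\alpha\,d^Y(\cl(Y))\le F(Y)\qquad\text{for all }Y\text{ with }X\subseteq Y\subseteq V.
\]
\end{definition}

The family $2^V$ is $\alpha$-faithful for every $\alpha$. Our potential $\Pi$ is the total width of the blocks that meet $A^*$. The cost of forcing in a block $I$, after a set $R$ has been forced in, is
\[
c_I(R)=F_\alpha(K_\alpha(R\cup I))-F_\alpha(K_\alpha(R))\ \ge 0 .
\]

\begin{lemma}\label{lem:sample}
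Let $\calL$ be $\alpha$-faithful.

\textup{(i):} If $\alpha\Pi<1$, then $A^*\subseteq K_\alpha(\emptyset)$.

\textup{(ii):} If $R$ is a random set such that $R\cap A^*$ is a $\rho$-sample of $A^*$, then
\[
\E\sum_{I:\,I\cap A^*\ne\emptyset}c_I(R)\le\frac{\alpha}{\rho}\,\Pi .
\]
\end{lemma}

For $\alpha\le\rho/2$, the costs in (ii) sum to at most half of the widths in expectation. This suggests two steps.\\
\textbf{Step 1:} Estimate the sets $K_\theta(Y,W)$ in few rounds, correctly for every element.\\
\textbf{Step 2:} Record that $I$ implies $K_\alpha(R\cup I)$, so that the costs bound the new widths. Then repeat with a fresh sample.

\section{The Proposed Element Screening Method}

Section \ref{sec:est} carries out Step 1. Section \ref{sec:local} shows how the subproblems of Step 2 can be made small. Section \ref{sec:frame} assembles the algorithm and states its guarantees.

\subsection{Optimum Estimation}\label{sec:est}

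Let $H$ be a real-valued submodular function on a set $U$, and let $a\in\mathbb R^U$ be positive. Then $h(S)=a(S)-H(S)+H(\emptyset)$ is supermodular. Assume that for some $\Lambda\ge2$,
\begin{align}
a_j/2\le h(j\mid S)\le\Lambda a_j\quad\text{and}\quad a(U)\le\Lambda a_j\qquad\text{for all }j\in U,\ S\subseteq U\setminus\{j\}. \label{eq:range}
\end{align}
In our application $\Lambda$ is polynomial in $pM$, so the cost must depend only on $\log\Lambda$. Algorithm \ref{alg:est} achieves this by moving each element at a rate inversely proportional to its marginal value.

\begin{algorithm}[htb]
\caption{Optimum estimation by random counters}\label{alg:est}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $H,a,\Lambda$ satisfying (\ref{eq:range}), and $\epsilon,\delta\in(0,1/2]$.
\STATE Set $\eta=\epsilon/11$, $\tau=\eta/\ln(2\Lambda)$, $T=\lceil\tau^{-1}\eta^{-2}\ln(7\Lambda^2/(\eta\delta))\rceil$, and $k_j=0$ for all $j\in U$.
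\FOR{$T$ steps}
\STATE For all $j$ in parallel, compute $m_j=h(j\mid\{i\ne j:k_i\le k_j\})$.
\STATE Independently for each $j$, increase $k_j$ by one with probability $\tau a_j/m_j$.
\ENDFOR
\STATE \textbf{Return:} $\{j:k_j\le(1-5\eta)\tau T\}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:est}
Algorithm \ref{alg:est} uses $T$ rounds of at most $2|U|$ evaluations each. With probability at least $1-\delta$, its output contains the smallest minimizer of $H+\epsilon a$ and is contained in the smallest minimizer of $H$.
\end{lemma}

A set between two minimizers may itself have a large value. The next lemma removes this defect and moves the procedure to ring families.

\begin{lemma}\label{lem:grow}
Let $Y\subseteq W\in\calL$ and $0<\epsilon\le\theta\le1$. There is a procedure $\Grow(Y,W,\theta)$ that returns $Z\in\calL$ with $Y\subseteq Z\subseteq W$ such that, with probability at least $1-\delta$,
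\begin{align}
K_\theta(Y,W)\subseteq Z\quad\text{and}\quad Z\text{ is }(\theta-\epsilon)\text{-supported by }Y. \label{eq:grow}
\end{align}
It uses $O(\epsilon^{-3}\log^6(pM/(\epsilon\delta)))$ rounds of at most $2|W\setminus Y|$ evaluations each.
\end{lemma}

Note that (\ref{eq:grow}) implies $Z\subseteq K_{\theta-\epsilon}(Y,W)$.

\subsection{Localizing the Implications}\label{sec:local}

One call of $\Grow$ per block costs order $p^2$ evaluations per round. When we may force in a random sample of all of $V$, a few random tests confine these calls to sets of nearly linear total size. An element implied by many tests is probably implied by a larger sample, and can be fixed. Any other element is implied by few blocks.

\begin{lemma}\label{lem:tests}
Let $K:2^V\to2^V$ preserve inclusion, let $\rho\in(0,1)$, and set $\sigma=\rho/\lceil4\ln p\rceil$ and $m=\lceil2\sigma^{-1}\ln p\rceil$. Let $Q_1,\dots,Q_m$ be $\sigma$-samples of $V$ and $R'$ a $\rho$-sample of $V$, all independent. Put $W_v=\bigcap_{s:\,v\in Q_s}K(Q_s)$, where an empty intersection is $V$. Then
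\[
\E\sum_{v\in V}|W_v\setminus K(R')|\le p\,(4/\sigma+1).
\]
\end{lemma}

\subsection{The Proposed Framework}\label{sec:frame}

Algorithm \ref{alg:main} receives a $\gamma$-sample $R$, either of $A^*$ or of $V$, and is told which. Its parameters are
\[
N=1+\lceil\log_{8/5}(4Mp/\delta)\rceil,\qquad \rho=1-(1-\gamma)^{1/(2N)}\ge\frac{\gamma}{2N},\qquad \epsilon=\frac{\rho}{2N+4}.
\]
For a sample of $V$, take $\sigma$ and $m$ from Lemma \ref{lem:tests}. For a sample of $A^*$, take $m=0$. Every call of $\Grow$ uses accuracy $\epsilon$ and failure probability $\delta/(2pN(m+p+2))$.

We first write $R$ as the union of $2N$ independent $\rho$-samples $R_1,R_1',\dots,R_N,R_N'$. To do so, draw for each $j\in R$ a vector of $2N$ independent Bernoulli$(\rho)$ bits, conditioned on being nonzero, and put $j$ in the sets that it indicates.

\begin{algorithm}[htb]
\caption{Screening from a random sample}\label{alg:main}
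\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\calL=2^V$.
\FOR{$t=1,\dots,N$}
\STATE Set $\alpha=\rho/2-(t-1)\epsilon$ and compute the widths of $\calL$.
\STATE Draw $\sigma$-samples $Q_1,\dots,Q_m$ of $V$. In parallel, let $S_s=\Grow(R_t\cup Q_s,V,\alpha)$.
\STATE For each block $I$, let $W_I=\bigcap_{s:\,Q_s\cap I\ne\emptyset}S_s$ (equal to $V$ if there is no such $s$).
\STATE Let $X_1=\Grow(R_t\cup R_t',V,\alpha-\epsilon)$.
\STATE In parallel over the blocks $I\not\subseteq X_1$, let $Z_I=\Grow(X_1\cup I,\,X_1\cup W_I,\,\alpha)$.\label{line:local}
\STATE Let $X_2=\Grow(X_1,V,\alpha-\epsilon)$.
\STATE Replace $\calL$ by $\calL'=\{S\in\calL: X_2\subseteq S,\text{ and }I\subseteq S\Rightarrow Z_I\subseteq S\text{ for all }I\not\subseteq X_1\}$.
\ENDFOR
\STATE \textbf{Return:} the base of $\calL$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stage}
Suppose that $\calL$ is $\alpha$-faithful at the start of stage $t$, and that all calls in this stage satisfy \textup{(\ref{eq:grow})}. Then:

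\textup{(i):} The base of $\calL'$ contains $K_\alpha(\emptyset)$. If $A_R^+\in\calL$, then $A_R^+\in\calL'$.

\textup{(ii):} $\calL'$ is $(\alpha-\epsilon)$-faithful.

\textup{(iii):} The potential of $\calL'$ satisfies $\Pi'\le\frac18+\sum_{I:\,I\cap A^*\ne\emptyset}c_I(R_t)$.
\end{lemma}

Lemmas \ref{lem:sample} and \ref{lem:stage} make the potential decay geometrically. The output therefore lies between $A^*$ and $A_R^+$ with high probability. These two sets coincide when $R\subseteq A^*$, which gives the main theorem.

\begin{theorem}\label{thm:amp}
Given a $\gamma$-sample of $A^*$, Algorithm \ref{alg:main} returns $A^*$ with probability at least $1-\delta$, taken over the sample and the algorithm. It uses $\tO(\gamma^{-3})$ rounds, $\tO(p^2\gamma^{-3})$ evaluations, and polynomial additional time.
\end{theorem}

A sample of $V$ can be drawn without any knowledge of $F$. Running the algorithm on $F$ and on a reflection of $F$ then screens from both sides.

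\begin{theorem}\label{thm:rule}
There is a polynomial-time rule that draws a $\gamma$-sample $R$ of $V$ and outputs sets $\hE$ and $\hG$ such that, with probability at least $1-\delta$,
\[
A_R^-\subseteq\hE\subseteq A^*\qquad\text{and}\qquad V\setminus A_R^+\subseteq\hG\subseteq V\setminus A^*.
\]
It uses $\tO(\gamma^{-3})$ rounds and an expected $\tO(p\gamma^{-4})$ evaluations.
\end{theorem}

Call $j$ \emph{$k$-locally decided} if there is a set $Z$ with $|Z|\le k$ such that $j\in A^-_{V\setminus Z}$ or $j\notin A^+_{V\setminus Z}$. For $k=1$ these are the classical tests $F(j\mid\emptyset)<0$ and $F(j\mid V\setminus\{j\})\ge0$; see \cite{IJB}.

\begin{corollary}\label{cor:local}
For every $k\ge1$, an expected $\tO(pk^4)$ evaluations in $\tO(k^3)$ rounds screen all $k$-locally decided elements, and misclassify no element, with probability at least $1-\delta$.
\end{corollary}

\begin{remark}
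If $|A^*|\le k$, then Corollary \ref{cor:local} finds $A^*$. More generally, it finds $A^*$ whenever every active element is $k$-locally decided, however large $A^*$ is.
\end{remark}

\begin{remark}
A polynomial dependence on $1/\gamma$ in Theorem \ref{thm:amp} is necessary. For $\gamma=1/(10p)$ the sample is empty with probability at least $9/10$, and Theorem \ref{thm:cck} applies. The sample must also be random. Add $p$ elements of constant marginal value $-1$ to a hard instance. They form at least half of the new minimizer, and knowing them does not help.
\end{remark}

\section{The Cost of the First Element}\label{sec:first}

The rule of Theorem \ref{thm:rule} may screen nothing on some instances. We now show that a rule which always screens something is already a solver.

\begin{theorem}\label{thm:first}
Suppose that a randomized rule makes at most $q$ evaluations in at most $r$ rounds, and has the following guarantee. On every integer-valued submodular function on $2p$ elements with absolute values at most $50p^3M$, with probability at least $3/4$, it names an element and correctly says whether that element is active.

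Then there is a randomized algorithm that finds $A^*$ for every $F$ with probability at least $3/4$. It uses $O((q+1)\ell\log\ell)$ evaluations in $O((r+1)\ell)$ rounds, where $\ell=2+\log(pM)$.
\end{theorem}

The reduction bounds evaluations and rounds, and makes no claim about other computation. Theorem \ref{thm:cck} holds regardless of computation, so we obtain an unconditional bound.

\begin{corollary}
With polynomially many evaluations and polynomially bounded values, screening one element needs $\widetilde\Omega(p^{1/3})$ rounds in the worst case. Once a random constant fraction of the active elements has been screened, all the other elements can be screened in $\mathrm{polylog}(p)$ rounds.
\end{corollary}

\section{Conclusion}

In the worst case, the first screened element costs as much as the whole minimization. A random constant fraction of the minimizer removes the polynomial barrier to parallel SFM, and the elements that survive random fixing can be screened with nearly linearly many evaluations.

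Our rules are safe with probability $1-\delta$, whereas those of \cite{Z} never err. The logarithmic factors are large, and we make no claim about practical speed. We have not determined whether the sample in Theorem \ref{thm:amp} also allows nearly linearly many evaluations.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:basic}}

(i) The function $d$ is modular and increasing on $\calL$. Hence
\[
F_{\theta'}(S\cup Z)-F_{\theta'}(S)\le F_\theta(S\cup Z)-F_\theta(S)\le F_\theta(Z)-F_\theta(Z\cap S).
\]
As $Z$ is the smallest minimizer between $Y$ and $Z$, the right side is negative unless $Z\cap S=Z$.

(ii) Apply (i) with $Z$ the old minimizer and $S$ the new one. The set $S\cup Z$ is feasible in the new problem, so $Z\subseteq S$.

(iii) Two nested members of $\calL$ are joined by a chain in $\calL$ that adds one block at a time. If $I$ is added to $S$, then $\cl(I)\setminus I\subseteq S$. Submodularity gives $F(S\cup I)-F(S)\le d_I$. \qed

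\subsection{Proof of Lemma \ref{lem:sample}}

Let $\Phi(Y)=F_\alpha(K_\alpha(Y))$. This function is nondecreasing on $2^V$. It is submodular, because the union and the intersection of $K_\alpha(Y)$ and $K_\alpha(Y')$ are feasible for $Y\cup Y'$ and $Y\cap Y'$.

Put $K=K_\alpha(\emptyset)$ and $Y=K\cup A^*$. Each block in $\cl(Y)$ lies in $K$, meets $A^*$, or is disjoint from $Y$. Faithfulness gives
\[
\Phi(A^*)\le F_\alpha(\cl(Y))\le F(Y)+\alpha d(K)+\alpha\Pi .
\]
Subtract $\Phi(\emptyset)=F(K)+\alpha d(K)$ and use submodularity:
\begin{align}
0\le\Phi(A^*)-\Phi(\emptyset)\le F(A^*)-F(A^*\cap K)+\alpha\Pi\le\alpha\Pi. \label{eq:phi}
\end{align}

(i) If $A^*\not\subseteq K$, then $F(A^*)-F(A^*\cap K)\le-1$ by integrality and the minimality of $A^*$. So (\ref{eq:phi}) forces $\alpha\Pi\ge1$.

(ii) Let $Q=R\cap A^*$. For $v\in I\cap A^*$ we have
\[
c_I(R)=\Phi(R\cup\{v\})-\Phi(R)\le\Phi(v\mid Q\setminus\{v\}).
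\]
The right side is nonnegative and independent of the event $v\in Q$. So the expectation in (ii) is at most
\[
\frac1\rho\,\E\sum_{v\in Q}\Phi(v\mid Q\setminus\{v\})\le\frac1\rho\,\E[\Phi(Q)-\Phi(\emptyset)]\le\frac{\alpha\Pi}{\rho},
\]
by submodularity, monotonicity and (\ref{eq:phi}). \qed

\subsection{Proof of Lemma \ref{lem:est}}

The probabilities in the algorithm are at most $2\tau<1$. Let $A$ and $B$ be the smallest minimizers of $H+\epsilon a$ and of $H$. Their optimality gives
\begin{align}
h(A)-h(A\setminus Y)&\ge(1+\epsilon)a(Y)&&\text{for }Y\subseteq A,\label{eq:A}\\
h(B\cup Y)-h(B)&\le a(Y)&&\text{for }Y\subseteq U\setminus B.\label{eq:B}
\end{align}
Let $\lambda=1+\eta$, and let $C_k=\{j:k_j\le k\}$ for $k\in\mathbb Z$. In one step, let $\xi_j$ indicate that $k_j$ increases, and let primes denote the values after the step. Then $C_k\setminus C'_k=\{j:k_j=k,\ \xi_j=1\}$. One-step expectations are conditional on the current counters. Put $\kappa=(1-5\eta)\tau T$.

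\textbf{The elements of $A$ are returned.} Define
\[
\Psi=\sum_{k\in\mathbb Z}\lambda^k\,[h(A)-h(A\cap C_k)].
\]
By (\ref{eq:A}), $\Psi\ge\frac{1+\epsilon}{\eta}\sum_{j\in A}a_j\lambda^{k_j}$. By supermodularity,
\[
h(A\cap C_k)-h(A\cap C'_k)\le\sum_{j\in A:\,k_j=k}\xi_jm_j .
\]
Since $1/(1+\epsilon)\le1-2\epsilon/3\le1-7\eta$, we get
\[
\E\Psi'\le\Psi+\tau\sum_{j\in A}a_j\lambda^{k_j}\le e^{\tau\eta(1-7\eta)}\Psi .
\]
Initially $\Psi=h(A)/\eta\le\Lambda a(U)/\eta$. If some $j\in A$ ends with $k_j>\kappa$, then finally $\Psi\ge\lambda^\kappa a(U)/(\Lambda\eta)$. Moreover $\kappa\ln\lambda\ge\tau\eta T(1-6\eta)$. By Markov's inequality, this event has probability at most $\Lambda^2e^{-\tau\eta^2T}$.

\textbf{The elements outside $B$ are not returned.} Let $\ell_j=\ln(2m_j/a_j)$, so that $0\le\tau\ell_j\le\eta$. Define
\[
\Sigma=\sum_{j\notin B}a_j\lambda^{-k_j},\qquad
\Theta=\sum_{k\ge0}\lambda^{-k}[h(B\cup C_k)-h(B)]+\tau\sum_{j\notin B}a_j\lambda^{-k_j}\ell_j .
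\]
By (\ref{eq:B}), $\Theta\le(2+1/\eta)\Sigma$.

Put $r_j=h(j\mid C'_{k_j}\setminus\{j\})/m_j$, where $k_j$ is the counter before the step. This ratio is independent of $\xi_j$. By supermodularity, the first sum in $\Theta$ drops by at least $\sum_{j\notin B}\lambda^{-k_j}\xi_jm_jr_j$. The expectation of this amount is $\tau\sum_{j\notin B}a_j\lambda^{-k_j}\E r_j$.

For the second sum, note that $\ell_j+\ln r_j\ge0$ by (\ref{eq:range}), and that $\ell'_j=\ell_j+\ln r_j$ when $\xi_j=0$. In all cases, therefore,
\[
\lambda^{-k'_j}\ell'_j\le\lambda^{-k_j}\big(\ell_j+\ln r_j+\xi_j\ln(2\Lambda)\big).
\]
Now $\ln r_j-r_j\le-1$ and $\E\xi_j\ln(2\Lambda)\le2\eta$. It follows that
\[
\E\Theta'\le\Theta-\tau(1-2\eta)\Sigma\le\Big(1-\tau\eta\,\frac{1-2\eta}{1+2\eta}\Big)\Theta\le e^{-\tau\eta(1-4\eta)}\Theta .
\]
Initially $\Theta\le3a(U)/\eta$. If some $j\notin B$ ends with $k_j\le\kappa$, then the term $k=k_j$ gives $\Theta\ge e^{-\eta\kappa}a(U)/(2\Lambda)$ at the end. This event has probability at most $(6\Lambda/\eta)e^{-\tau\eta^2T}$.

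The two probabilities sum to at most $(7\Lambda^2/\eta)e^{-\tau\eta^2T}\le\delta$. \qed

\subsection{Proof of Lemma \ref{lem:grow}}

Replace $Y$ by $\cl(Y)$. Let $b=\lceil\log_2(2p/\delta)\rceil$ and $\zeta=\epsilon/(b+1)$.

\textbf{A set between two minimizers.} For $\zeta\le\vartheta\le1$, we first find $Z\in\calL$ with
\begin{align}
K_\vartheta(Y,W)\subseteq Z\subseteq K_{\vartheta-\zeta}(Y,W). \label{eq:between}
\end{align}
Let $U$ be the set of blocks in $W\setminus Y$, and identify each $S\subseteq U$ with the union of its blocks. Let $S^\circ$ be the largest member of $\calL$ contained in $Y\cup S$. We use the usual extension from a ring family, as in \cite{DVZ,GJS}:
\[
H(S)=(F-d)(S^\circ)+(1+\vartheta-\zeta)\,d(Y\cup S).
\]
One value of $H$ costs one evaluation of $F$.

By Lemma \ref{lem:basic}(iii), the first term is the minimum of $F-d$ over the members of $\calL$ contained in $Y\cup S$. It is thus nonincreasing. It is also submodular, as one sees by taking the union and the intersection of two minimizing members. For $\omega\ge0$,
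\[
H(S)+\omega\,d(Y\cup S)=F_{\vartheta-\zeta+\omega}(S^\circ)+(1+\vartheta-\zeta+\omega)\,d((Y\cup S)\setminus S^\circ).
\]
So the smallest minimizer of $H+\omega d$ is $K_{\vartheta-\zeta+\omega}(Y,W)\setminus Y$.

The marginal values of a block $I$ under $H$ lie in $[-4Mp,\,2d_I]$, and $1/(8p)\le d_I\le2M$. Hence (\ref{eq:range}) holds with $a=4d$ and $\Lambda=16Mp^2$. Run Algorithm \ref{alg:est} with accuracy $\zeta/4$ and failure probability $\delta/(2b)$. Add $Y$ to its output and apply $\cl$. If the run succeeds, the result satisfies (\ref{eq:between}).

\textbf{A supported set.} Set $W_0=W$ and $\theta_0=\theta$. For $s=1,\dots,b$, choose $\theta_s$ uniformly from $\{\theta_{s-1},\theta_{s-1}-\zeta\}$, and use (\ref{eq:between}) to find $W_s$ with
\[
K_{\theta_s}(Y,W_{s-1})\subseteq W_s\subseteq K_{\theta_s-\zeta}(Y,W_{s-1}).
\]
All levels used are at least $\theta-\epsilon\ge0$. Return $W_b$.

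Let $J_s=K_{\theta_s}(Y,W_s)$. If run $s$ succeeds, then $J_s=K_{\theta_s}(Y,W_{s-1})\supseteq J_{s-1}$. Consider the chain
\[
J_{s-1}\subseteq K_{\theta_{s-1}-\zeta}(Y,W_{s-1})\subseteq K_{\theta_{s-1}-2\zeta}(Y,W_{s-1}),
\]
which lies in $W_{s-1}$. Its two successive differences are disjoint, and $W_s\setminus J_s$ is contained in the one selected by $\theta_s$. So the expected size of $W_s\setminus J_s$, counted as zero after a failure, is at most $p2^{-s}$.

Thus, with probability at least $1-\delta$, all runs succeed and $W_b=J_b$. In that case $W_b\supseteq J_0=K_\theta(Y,W)$. Lemma \ref{lem:basic}(ii) gives $W_b=J_b\subseteq K_{\theta-\epsilon}(Y,W_b)\subseteq W_b$, which proves (\ref{eq:grow}). Each of the $b$ runs takes $O(\zeta^{-3}\log^2(pM/(\epsilon\delta)))$ rounds. \qed

\subsection{Proof of Lemma \ref{lem:tests}}

Fix $j\in V$. Let $Q$ be a $\sigma$-sample of $V$, and let $E$ be the event $j\in K(Q)$. We show that the expected number of $v$ with $j\in W_v\setminus K(R')$ is at most $4/\sigma+1$.

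Suppose first that $\Pr[E]\ge1/4$. The set $R'$ can be coupled to contain $\lceil4\ln p\rceil$ independent copies of $Q$. Hence $\Pr[j\notin K(R')]\le(3/4)^{4\ln p}\le1/p$, and the expected number is at most one.

Now suppose that $\Pr[E]<1/4$. Let $D=\{v:\Pr[E\mid v\in Q]\ge1/2\}$ and $\mu=\sigma|D|$. Then $\E[\,|Q\cap D|\,\mathbf 1_E]\ge\mu/2$. By the Cauchy--Schwarz inequality,
\[
\mu/4\le\mathrm{Cov}(|Q\cap D|,\mathbf 1_E)\le\sqrt{\mu}/2 .
\]
So $|D|\le4/\sigma$. For $v\notin D$, each test has $v\in Q_s$ and $j\notin K(Q_s)$ with probability at least $\sigma/2$. Therefore $\Pr[j\in W_v]\le(1-\sigma/2)^m\le1/p$. Summing over $v$ proves the claim. \qed

\subsection{Proof of Lemma \ref{lem:stage}}

Let $\beta=\alpha-\epsilon$. Primed symbols refer to $\calL'$, and all others to $\calL$. Call $S\in\calL$ \emph{stable} if $X_1\subseteq S$, and $Z_I\subseteq S$ for every block $I\subseteq S\setminus X_1$. The stable sets form a ring family, and $\calL'$ consists of those that contain $X_2$.

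For $X_1\subseteq S\in\calL$, let $\overline S$ be the smallest stable superset of $S$. It arises by repeatedly adding $Z_I$ for a block $I$ that is already present. Each $Z_I$ is $\beta$-supported by $X_1\cup I$, so Lemma \ref{lem:basic}(i) gives
\begin{align}
F_\beta(\overline S)\le F_\beta(S). \label{eq:stable}
\end{align}
Every new block $C$ is a union of old blocks. Lemma \ref{lem:basic}(iii), applied to $\cl'(C)\setminus C\subseteq\cl'(C)$, gives $d'_C\le d(C)$.

(i) We have $K_\alpha(\emptyset)\subseteq X_1\subseteq X_2$. Suppose that $A_R^+\in\calL$. No superset of $A_R^+$ has a smaller value of $F$. By Lemma \ref{lem:basic}(i) with $\theta'=0$, the set $A_R^+$ contains every set that is supported by one of its subsets. It therefore contains $X_1$, then $X_2$, and also $Z_I$ whenever it contains $I$. So $A_R^+\in\calL'$.

(ii) Let $Y$ contain the new base $X'$. Then $\cl'(Y)=\overline{\cl(Y)}$. By (\ref{eq:stable}) and faithfulness,
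\[
F(\cl'(Y))+\beta\,d(\cl'(Y)\setminus\cl(Y))\le F(\cl(Y))\le F(Y)-\beta\,d^Y(\cl(Y)).
\]
Hence $F(\cl'(Y))+\beta\,d^Y(\cl'(Y))\le F(Y)$. A new block disjoint from $Y$ consists of old blocks disjoint from $Y$, and its width is at most the sum of theirs. So the inequality also holds for the new widths.

(iii) For a block $I\not\subseteq X_1$, let $T_I=K_\alpha(R_t\cup I)$. If $Q_s$ meets $I$, then $T_I\subseteq K_\alpha(R_t\cup Q_s)\subseteq S_s$. So $T_I\subseteq W_I$, and
\[
T_I=K_\alpha(R_t\cup I,W_I)\subseteq K_\alpha(X_1\cup I,X_1\cup W_I)\subseteq Z_I .
\]
For $R_t\subseteq S\in\calL$, we also have
\begin{align}
F_\beta(S\cup T_I)-F_\beta(S)\le F_\alpha(T_I)-F_\alpha(T_I\cap S)\le c_I(R_t). \label{eq:cost}
\end{align}

Let $C$ be a new block that meets $A^*$, and let $\mathcal I$ be the set of old blocks in $C$ that meet $A^*$. Put
\[
K=K_\beta(X_1)\subseteq X_2,\qquad P=\overline{K\cup\textstyle\bigcup_{I\in\mathcal I}T_I}.
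\]
The stable set $\cl'(C)$ contains $K$ and each of these $T_I$, so $P\subseteq\cl'(C)$. The set $P\cup X'$ belongs to $\calL'$ and meets $C$. As $C\cap X'=\emptyset$, it follows that $C\subseteq P$.

The set $P\setminus C=P\cap(\cl'(C)\setminus C)$ belongs to $\calL$ and contains $X_1$. Hence $F_\beta(P\setminus C)\ge F_\beta(K)$. Using submodularity, then this bound, and then (\ref{eq:stable}) and (\ref{eq:cost}), we obtain
\[
F(\cl'(C))-F(\cl'(C)\setminus C)\le F(P)-F(P\setminus C)\le F_\beta(P)-F_\beta(K)\le\sum_{I\in\mathcal I}c_I(R_t).
\]
Thus $d'_C\le1/(8p)+\sum_{I\in\mathcal I}c_I(R_t)$. There are at most $p$ new blocks, and their sets $\mathcal I$ are disjoint. Summing over them proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:amp}}

We show, for either kind of sample, that the output $X$ satisfies
\begin{align}
A^*\subseteq X\subseteq A_R^+\quad\text{with probability at least }1-\delta. \label{eq:sandwich}
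\end{align}
In every stage $\alpha-2\epsilon>0$, so Lemma \ref{lem:grow} applies to all calls. There are at most $N(m+p+2)$ calls, and some call fails with probability at most $\delta/(2p)$. Until a call fails, Lemma \ref{lem:stage} shows that $A_R^+\in\calL$ and that $\calL$ is $\alpha$-faithful for the current $\alpha$. This gives the upper inclusion.

Let $\Pi_t$ be the potential at the start of stage $t$. Let $\tilde\Pi_t=\Pi_t$ if no call has failed before stage $t$ and $\Pi_1,\dots,\Pi_t\ge1$. Otherwise let $\tilde\Pi_t=0$. The sample $R_t$ is independent of the earlier stages, $R_t\cap A^*$ is a $\rho$-sample of $A^*$, and $\alpha\le\rho/2$. When $\tilde\Pi_t>0$, Lemmas \ref{lem:sample}(ii) and \ref{lem:stage}(iii) give
\[
\E[\tilde\Pi_{t+1}\mid\text{earlier stages}]\le\tfrac12\Pi_t+\tfrac18\le\tfrac58\tilde\Pi_t .
\]
Since $\Pi_1\le2Mp$, we get $\Pr[\tilde\Pi_N\ge1]\le2Mp(5/8)^{N-1}\le\delta/2$.

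So with probability at least $1-\delta$, no call fails and $\Pi_t<1$ for some $t\le N$. By Lemmas \ref{lem:sample}(i) and \ref{lem:stage}(i), the base contains $A^*$ after that stage. The base never shrinks, which proves (\ref{eq:sandwich}).

If $R\subseteq A^*$, then $A_R^+=A^*$ and the output is exact. Each stage has one round for the widths and at most four groups of parallel calls. As $1/\epsilon=O(N^2/\gamma)$, the total is $\tO(\gamma^{-3})$ rounds. For $m=0$, each round makes $O(p^2)$ evaluations. All operations on ring families are reachability computations in a digraph on $V$. \qed

\subsection{Proof of Theorem \ref{thm:rule}}

Run Algorithm \ref{alg:main} on the sample $R$ of $V$, and let $\hG$ be the complement of its output. The inclusions for $\hG$ are (\ref{eq:sandwich}).

The calls outside line \ref{line:local} use $\tO((m+2)p\gamma^{-3})=\tO(p\gamma^{-4})$ evaluations. For line \ref{line:local}, condition on the earlier stages and on $R_t$, and apply Lemma \ref{lem:tests} to $K(Q)=K_{\alpha-\epsilon}(R_t\cup Q)$. If no call fails, then $S_s\subseteq K(Q_s)$ and $X_1\supseteq K(R'_t)$. Hence $W_I\setminus X_1\subseteq W_v\setminus K(R'_t)$ for every $v\in I$. So runs without failure contribute $\tO(p\sigma^{-1}\gamma^{-3})=\tO(p\gamma^{-4})$ to the expected cost of this line. Runs with a failure have probability at most $1/p$, and spend $\tO(p^2\gamma^{-3})$ evaluations on it.

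For the active elements, let $F^\flat(S)=(p+1)F(S)+|S|$. On every interval of sets, its unique minimizer is the smallest minimizer of $F$. Run the algorithm on the submodular function $S\mapsto F^\flat(V\setminus S)$, with the same $R$. By (\ref{eq:sandwich}), the output lies between $V\setminus A^*$ and $V\setminus A_R^-$. Let $\hE$ be its complement. Using failure probability $\delta/2$ in both runs completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:local}}

Take $\gamma=1/(2k)$. Run $b=\lceil\log_2(2p/\delta)\rceil$ independent copies of the rule in parallel, each with failure probability $\delta/(2b)$. Output the union of the sets $\hE$ and the union of the sets $\hG$.

Let $Z$ witness that $j$ is $k$-locally decided. Each sample $R$ misses $Z$ with probability at least $1/2$. In that case $A^-_{V\setminus Z}\subseteq A_R^-$ and $A_R^+\subseteq A^+_{V\setminus Z}$, so that copy screens $j$ unless it fails. A union bound over the elements and the copies finishes the proof. \qed

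\subsection{Proof of Theorem \ref{thm:first}}

\textbf{From screening to a threshold test.} Let $M'=4p^3M$, and fix an integer $t$ with $|t|\le M'$. Consider the finitely many integer-valued submodular functions on $V$ that are bounded by $M'$ in absolute value. Call one \emph{high} if its minimum is at least $t$, and \emph{low} otherwise. We build a test that accepts the high ones. It rejects at once if the value at $\emptyset$ or at $V$ is below $t$, so assume that neither is.

For such a function $H$, let $\tilde H(S)=3(H(S)-t)$ if $\emptyset\ne S\ne V$, and let $\tilde H(\emptyset)=\tilde H(V)=0$. Lowering the values at $\emptyset$ and $V$ preserves submodularity. Given $H_1$ and $H_2$, define a function on two disjoint copies of $V$ by
\[
G(S_1,S_2)=\tilde H_1(S_1)+\tilde H_2(S_2)+3\cdot\mathbf 1[(S_1,S_2)\ne(\emptyset,\emptyset)]-\mathbf 1[S_1=V]-\mathbf 1[S_2=V].
\]
Each of the five signed terms is submodular, and $|G|\le12M'+3\le50p^3M$.

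If both functions are high, then $G(\emptyset,\emptyset)=0$ and $G\ge1$ elsewhere. So all elements are inactive. If $H_1$ is low and $H_2$ is high, then $G(S_1,V)\le-1$ for some $S_1$. Every minimizer then has $S_1\ne\emptyset$, and for such $S_1$ the unique best choice is $S_2=V$. So every element of the high copy is active. The same holds with the copies exchanged.

Given an input $H$ and a known high function $H_0$, assign them to the two copies in random order and run the rule. Accept if it declares an element of the copy of $H_0$ inactive. A low input is accepted with probability at most $1/4$, whatever $H_0$ is.

Now draw $H$ and $H_0$ independently from any one distribution on high functions. The rule declares some element inactive with probability at least $3/4$, and its view is independent of which copy holds $H_0$. So the test accepts with probability at least $3/8$. By the minimax theorem, there is a fixed distribution of $H_0$ under which every high input is accepted with probability at least $3/8$. With this distribution, $O(\log(1/\delta))$ parallel repetitions decide the threshold with error at most $\delta$. Each repetition costs $q+2$ evaluations in $r+1$ rounds.

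\textbf{From the test to the minimizer.} With $F^\flat(S)=(p+1)F(S)+|S|$, let
\[
H(S)=(p^2+1)F^\flat(S)-|S|^2 .
\]
Then $|H|<M'$, and $A^*$ is the unique minimizer of $H$. Binary search, using $O(\ell)$ tests with error $O(1/\ell)$ each, finds $t^*=H(A^*)$ with probability at least $9/10$.

For incomparable sets $S$ and $S'$, the submodular inequality for $H$ has slack at least $2|S\setminus S'|\,|S'\setminus S|\ge2$. So adding one to the single value $H(A^*)$ gives a submodular function $H'$. For the threshold $t^*+1$, the function $H'$ is high and $H$ is low.

Run the test for this threshold on $H$, with error $1/20$. Under the same random choices, it behaves identically on $H$ and $H'$ unless it evaluates $A^*$. Its acceptance probabilities on them differ by at least $9/10$, so it evaluates $A^*$ with at least that probability. Return the evaluated set with the least value of $H$. The overall success probability is at least $4/5$. \qed

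\end{document}
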